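\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Turnpike sets and successive turnpikes for the cubic heat equation with arbitrary targets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quadratic tracking problem for $y_t-\Delta y+y^3=u$ on a smooth bounded domain of dimension at most three, with a control acting in the whole domain and a target of arbitrary size.
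We first prove that the measure-turnpike property always holds around the \emph{set} of optimal steady states. After rescaling time, optimal trajectories converge along subsequences to a finite chain of minimizing geodesics of this set, run at a common constant speed, possibly zero. The speed gives the term of order $1/T$ in the optimal cost. No smoothness or nondegeneracy of the set is assumed.
Then we show that the set cannot be replaced by a point. In a ball of dimension two or three, we find a target for which no optimal steady state is isolated, and prescribed terminal states between which optimal trajectories drift during the whole horizon.
Finally, on every such domain, we construct a smooth target with exactly two optimal steady states, and an open set of initial states such that, the final state being free, every optimal trajectory spends a positive fraction of a long horizon near each of the two. Thus the turnpike property around a steady state fails for some large targets, even though the control acts everywhere.
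\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$, $n\le3$, be a bounded domain with a smooth boundary, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and the inner product of $L^2=L^2(\Omega)$. Given a target $y_d\in L^2$, consider the optimal control problem
$$
\boxed{(P_T)\qquad\left\{\begin{array}{l}
V_T=\inf\ \frac12\int_0^T\big(\|y(t)-y_d\|^2+\|u(t)\|^2\big)\,dt+g(y(0),y(T)),\\[2mm]
\text{subject to}\quad y_t-\Delta y+y^3=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{array}\right.}
$$
where $g$, which may take the value $+\infty$, encodes the terminal conditions. Its static counterpart is
$$
\boxed{(P_s)\qquad \bar J=\min J(y),\qquad J(y)=\tfrac12\|y-y_d\|^2+\tfrac12\|-\Delta y+y^3\|^2.}
$$
Let $\T$ be the set of solutions of $(P_s)$. A formal computation suggests what happens when $T$ is large. In the slow time $s=t/T$, the cost in $(P_T)$ is, up to terms that depend only on $y(0)$ and $y(T)$,
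$$
T\int_0^1J(y)\,ds+\frac1{2T}\int_0^1\|\partial_sy\|^2\,ds .
$$
The first term pushes the state towards $\T$, but does not choose a point of $\T$. A jump between two points of $\T$ costs $O(1)$, which the terminal terms may repay. A slow motion inside $\T$ costs only $O(1/T)$. Whether optimal trajectories stay near one steady state, which is the usual turnpike property, therefore depends on whether such jumps and motions can occur.

The exponential turnpike property was established in \cite{PZ1,TZu,TZZ} through the hyperbolicity of the optimality system. The softer measure-turnpike property follows from strict dissipativity \cite{Wi,DGSW,FKJB,TZh}. For the semilinear heat equation, Porretta and Zuazua \cite{PZ2} treated small targets and small initial states. Tr\'elat and Zhang \cite{TZh} developed a framework for turnpikes around a set. They closed their paper by asking whether the turnpike property holds for $(P_T)$ without smallness of $y_d$.

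The closest result that we know is due to Pighin \cite{Pi1}. He allowed large initial states when the target is small. For an arbitrary target, a prescribed bounded initial state and a free final state, he proved that $V_T/T\to\bar J$, and he bounded $\int_0^T\|y_t\|^2dt$ uniformly in $T$. His decomposition of the cost is our starting point. Small targets are still required in the recent global result \cite{TZeZ} for the Burgers equation.

The static problem is not convex. Sufficient conditions for uniqueness are given in \cite{ADH}. Two global minimizers were found in \cite{Pi2} for boundary controls and for disjoint control and observation regions, and in \cite{CH} when a target for the control can be chosen as well. For $(P_s)$ itself, Zuazua \cite{Zu} asked whether the minimizer is unique and whether it is strict. Which minimizer serves as the turnpike is an open problem in \cite[Section 15]{GZ}. In finite dimension, the competition between several turnpikes is discussed in \cite{RC,SZ,Tr,TZs}, and turnpikes with moving coordinates appear in \cite{FFOSW,Tr}.

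\medskip

In this paper we answer the question of \cite{TZh} positively for the set $\T$ and negatively for a single steady state. For every target, the measure-turnpike property holds around $\T$, and
$$
V_T=T\bar J+\Gamma+\frac{\ell^2}{2T}+o\Big(\frac1T\Big).
$$
Along subsequences, rescaled optimal trajectories converge to finite chains of minimizing geodesics of $\T$ run at speed $\ell\ge0$ (Theorem \ref{thm2}). The set $\T$ may be disconnected, singular or degenerate.

We then show that slow motions and jumps both occur. In a ball of dimension two or three, there is a target for which every solution of $(P_s)$ lies on a closed curve of solutions, and $\ell>0$ for suitable prescribed terminal states (Theorem \ref{thm3}). This also settles the two questions of \cite{Zu}. Our main negative result concerns the usual setting of a prescribed initial state and a free final state. On every domain, there are a smooth target and an open set of initial states for which each optimal trajectory uses two turnpikes, one after the other, each for a time proportional to $T$ (Theorem \ref{thm4}).

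Section \ref{sec2} describes the motion along a turnpike set in an abstract framework, and Section \ref{sec3} applies it to $(P_T)$. Sections \ref{sec4} and \ref{sec5} contain the two constructions. Section \ref{sec6} collects comments and open problems.

\section{An abstract setting}\label{sec2}

In this section $H$ is a Hilbert space with norm $\|\cdot\|$. Let $W:H\to[0,+\infty]$ have compact sublevel sets and a nonempty zero set $\T$. Let $G:H\times H\to\R\cup\{+\infty\}$ be bounded from below. We consider
$$
\boxed{\mathcal V_T=\inf_{y\in H^1(0,T;H)}\ \A_{[0,T]}(y)+G(y(0),y(T)),\qquad \A_I(y)=\int_I\Big(\frac12\|\dot y\|^2+W(y)\Big)dt.}
$$
We call $\A_I(y)$ the action of $y$ on $I$, and the minimized quantity the cost of $y$. A family $(y^T)$ is \emph{asymptotically optimal} if the cost of $y^T$ exceeds the infimum by $o(1/T)$. Optimal solutions need not exist, and when they do they form such a family.

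A curve is an absolutely continuous map $c$ from a compact interval to $H$. With $d\sigma$ denoting arclength, we set
$$
\mathcal L(c)=\int_c\sqrt{2W}\,d\sigma,\qquad |c|_r=\int_c\mathbf 1_{\{W\le r\}}\,d\sigma .
$$
For a trajectory of finite action,
\begin{equation}\label{maup}
\A_I(y)=\mathcal L(y|_I)+\frac12\int_I\big(\|\dot y\|-\sqrt{2W(y)}\big)^2dt.
\end{equation}
A \emph{route} is a curve that meets $\T$. Its \emph{price} $\mathcal P(c)$ is $\mathcal L(c)$ plus the value of $G$ at its endpoints. We define
\begin{equation}\label{defl}
\Gamma=\inf\{\mathcal P(c)\mid c\text{ a route}\},\qquad
\ell=\lim_{r\downarrow0}\ \lim_{\eta\downarrow0}\ \inf\big\{|c|_r\ \big|\ c\text{ a route},\ \mathcal P(c)\le\Gamma+\eta\big\}.
\end{equation}
Both limits are monotone. Roughly, $\ell$ is the least distance that a cheapest route has to cover inside $\T$. We make the following assumptions.

\begin{itemize}
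\item[$(H_1)$.] (Turnpike set) $\T$ has finitely many connected components $\T_1,\dots,\T_N$. The infimum $d(a,b)$ of the lengths of the curves joining $a$ to $b$ within $\T$ is finite and continuous on each $\T_i\times\T_i$.
\item[$(H_2)$.] (Descent) There exist $\theta\in(0,\frac12)$ and $r_0,K>0$ such that every $y$ with $W(y)\le r_0$ is joined to $\T$ by a curve of length at most $KW(y)^\theta$ on which $W\le W(y)$. We call this curve a descent.
\item[$(H_3)$.] (Reachability) $\Gamma<+\infty$.
\end{itemize}

\begin{example}
In $H=\R^2$, let $W(x)=(|x|^2-1)^2(|x-(2,0)|^2-1)^4$, and let $G$ prescribe the endpoints $(-1,0)$ and $(3,0)$. The set $\T$ consists of two tangent circles, and the Hessian of $W$ vanishes on one of them. The argument of Proposition \ref{prop1} below gives $(H_1)$ and $(H_2)$. Here $\Gamma=0$ and $\ell=2\pi$.
\end{example}

\begin{theorem}\label{thm1}
Assume $(H_1)$, $(H_2)$ and $(H_3)$.
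\begin{enumerate}
\item[(i).] The number $\ell$ is finite, and $\mathcal V_T=\Gamma+\frac{\ell^2}{2T}+o(\frac1T)$ as $T\to+\infty$.
\item[(ii).] Let $(y^T)$ be asymptotically optimal. Every sequence of horizons tending to infinity has a subsequence along which the following holds. There exist $0=s_0<\dots<s_q=1$ and curves $\gamma_j:[s_{j-1},s_j]\to\T$, lying in pairwise distinct components, such that
$$
d(\gamma_j(s),\gamma_j(s'))=\ell\,|s-s'|\qquad\forall s,s'\in[s_{j-1},s_j],
$$
and $y^T(Ts)\to\gamma_j(s)$ locally uniformly on $(s_{j-1},s_j)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The length $\mathcal L$ is the Jacobi--Maupertuis length, and \eqref{maup} is classical in the theory of phase transitions \cite{St}. For wells that are smooth nondegenerate manifolds, a Dirichlet energy appears at the next order in \cite{LPW}. Here the wells may be singular and the approach to them need not be exponential. We have to show that the transition layers still last a time $o(T)$ and can be cut off at a cost $o(1/T)$.
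\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Set $\kappa=\frac12+\theta\in(\frac12,1)$ and $M=\Gamma+1-\inf G$.

{\bf Step 1}. Let $c$ be a route of finite price and let $v,r>0$. We run along $c$ with speed $\sqrt{2W}+v$. This takes a time
$$
\tau=\int_c\frac{d\sigma}{\sqrt{2W}+v}\le\frac{|c|_r}{v}+\frac{\mathcal L(c)}{2r}.
$$
By \eqref{maup} the cost is $\mathcal P(c)+v^2\tau/2$. It tends to $\mathcal P(c)$ as $v\to0$. Waiting at a point of $\T$ is free, so $\mathcal V_T\le\mathcal P(c)+v^2T/2$ whenever $T\ge\tau$.

Let $\ell<\ell''<\ell'$. For some $r>0$ and every $\eta\in(0,1)$ there is a route with $\mathcal P(c)\le\Gamma+\eta$ and $|c|_r\le\ell''$. With $v=\ell'/T$ we get $\tau\le T\ell''/\ell'+M/(2r)$. This is at most $T$ for large $T$, independently of $\eta$. Therefore
\begin{equation}\label{upper}
\limsup_{T\to+\infty}T(\mathcal V_T-\Gamma)\le\ell^2/2 .
\end{equation}

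{\bf Step 2}. We decrease $r_0$ so that $\{W\le r_0\}$ is the disjoint union of compact sets $\mathcal N_i\supset\T_i$. A descent starting in $\mathcal N_i$ ends in $\T_i$. There is $c_*>0$ such that $\mathcal L\ge c_*$ for every curve joining two different sets $\mathcal N_i$.

Let $y$ be a trajectory on $[0,T]$ whose cost $\mathcal C(y)$ is at most $\Gamma+\eta$, with $0<\eta\le1$. For $r\le r_0$, let $I_i(r)$ be the smallest interval containing all the times at which $y\in\mathcal N_i$ and $W(y)\le r$. It is compact or empty. If it is not empty, we can replace $y$ on $I_i(r)$ by a descent, a curve in $\T_i$ and a reversed descent. The result is a route of price at most $\mathcal C(y)-\A_{I_i(r)}(y)+3Kr^\kappa$. Hence
\begin{equation}\label{plateau}
\A_{I_i(r)}(y)\le\eta+3Kr^\kappa .
\end{equation}
From now on $\eta$ and $r$ are so small that the right-hand side is less than $c_*$. Then $y$ does not visit $\mathcal N_j$, $j\ne i$, during $I_i(r)$. In particular the intervals $I_i(r)$ are disjoint.

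On $I_i(\varrho)\setminus I_i(\varrho/2)$, for $\varrho\le r$, we have $W(y)>\varrho/2$. By \eqref{plateau}, this set has measure at most $2(\eta+3K\varrho^\kappa)/\varrho$, and the length of $y$ on it is at most $(\eta+3K\varrho^\kappa)/\sqrt\varrho$. Outside $\bigcup_iI_i(r)$ we have $W(y)>r$. Given $0<\eps\le r$, we sum over $\varrho=2^{-j}r>\eps$ and obtain
\begin{equation}\label{layers}
T-\sum_i|I_i(\eps)|\le\frac Mr+C\Big(\frac\eta\eps+\eps^{\kappa-1}\Big),\qquad
\sum_i\int_{I_i(r)\setminus I_i(\eps)}\|\dot y\|\,dt\le C\Big(\frac\eta{\sqrt\eps}+r^\theta\Big).
\end{equation}

Suppose that some $I_i(\eps)$ is not empty. We make the above replacement on all the nonempty intervals $I_i(\eps)$ at once. We join the ends $a_i,b_i\in\T_i$ of the two descents by a curve in $\T_i$ of length at most $d(a_i,b_i)+\eps^\theta$. The resulting route $c$ satisfies
\begin{equation}\label{surgery}
\Gamma\le\mathcal P(c)\le\mathcal C(y)-\sum_i\A_{I_i(\eps)}(y)+C\eps^\kappa,\qquad
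|c|_r\le\sum_id(a_i,b_i)+C\Big(\frac\eta{\sqrt\eps}+r^\theta\Big).
\end{equation}
By Step 1, for every $\eta>0$ there is a trajectory that meets $\T$ and has cost at most $\Gamma+\eta$. Taking $\eps=\eta\to0$ in \eqref{surgery} shows that $\ell<+\infty$.

{\bf Step 3}. Let $y=y^T$ be asymptotically optimal. By \eqref{upper} we may take $\eta=C/T$. We choose $\eps=T^{-p}$ with $1/\kappa<p<2$, so that
$$
\eps^\kappa=o(1/T),\qquad \eta/\sqrt\eps=o(1),\qquad \eta/\eps+\eps^{\kappa-1}=o(T).
$$
By \eqref{layers}, the intervals $I_i=I_i(\eps)$ cover $[0,T]$ up to a set of measure $o(T)$. By \eqref{surgery},
\begin{equation}\label{core}
T\sum_i\A_{I_i}(y^T)\le T(\mathcal V_T-\Gamma)+o(1)\le C .
\end{equation}
Every $t\in I_i$ is within distance $1$ of a time in $I_i$ at which $W(y^T)\le C/T$. By \eqref{core} and $(H_2)$, $\dist(y^T(t),\T_i)\to0$ uniformly on $I_i$.

Along a subsequence, the set of indices with $I_i\neq\emptyset$ is constant and $T^{-1}I_i$ converges to an interval $[\alpha_i,\beta_i]$. These intervals cover $[0,1]$ and have disjoint interiors. Define $\gamma_i^T(s)=y^T(Ts)$ on $T^{-1}I_i$, and extend it continuously by constants to $[0,1]$. Then $\int_0^1\|\dot\gamma_i^T\|^2ds\le2T\A_{I_i}(y^T)$. Since $\T_i$ is compact, we may assume that $\gamma_i^T$ converges, uniformly and weakly in $H^1$, to a curve $\gamma_i$ in $\T_i$. This curve is constant on each side of $[\alpha_i,\beta_i]$, and $a_i\to\gamma_i(\alpha_i)$, $b_i\to\gamma_i(\beta_i)$.

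We let $T\to+\infty$ and then $r\to0$ in \eqref{surgery}. The continuity of $d$ gives the first inequality in
$$
\ell\le\sum_id(\gamma_i(\alpha_i),\gamma_i(\beta_i))\le\sum_i\int_{\alpha_i}^{\beta_i}\|\dot\gamma_i\|
\le\Big(\sum_i\int_{\alpha_i}^{\beta_i}\|\dot\gamma_i\|^2\Big)^{\frac12}
\le\big(2\liminf T(\mathcal V_T-\Gamma)\big)^{\frac12}\le\ell .
$$
The last two come from \eqref{core} and \eqref{upper}. Equality holds throughout, so each $\gamma_i$ is a shortest curve and has speed $\ell$ on $[\alpha_i,\beta_i]$. Discarding the intervals reduced to a point, we get $(ii)$. Since the initial sequence of horizons was arbitrary, $(i)$ follows as well.
\end{proof}

\section{Turnpike around the set of optimal steady states}\label{sec3}

We return to $(P_T)$. Let $A=-\Delta$ with domain $D=H^2(\Omega)\cap H_0^1(\Omega)$, normed by $\|y\|_D=\|Ay\|$. We assume that $g:L^2\times L^2\to\R\cup\{+\infty\}$ is bounded from below and is finite at some point of $L^2\times H_0^1$. This covers free, prescribed and periodic terminal states.

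\subsection{The energy as a storage function}

Set
$$
E(y)=\int_\Omega\Big(\frac12|\nabla y|^2+\frac14y^4\Big),\qquad
\Phi(y)=\frac12\|y\|^2+\frac12\|E'(y)\|^2=\frac12\|y\|^2+\frac12\|y\|_D^2+\int_\Omega\Big(3y^2|\nabla y|^2+\frac12y^6\Big),
$$
where $E'(y)=Ay+y^3$. Then $J(y)=\Phi(y)-\langle y_d,y\rangle+\frac12\|y_d\|^2$. We take $H=L^2$, with $W=J-\bar J$ on $D$ and $W=+\infty$ elsewhere.

For an interval $I$, let $\X(I)=H^1(I;L^2)\cap L^2(I;D)$. This space embeds in $C(\bar I;H_0^1)$. For $y(0)\in L^2$ and $u\in L^2(0,T;L^2)$, the state belongs to $\X(\delta,T)$ for every $\delta>0$, and to $\X(0,T)$ if $y(0)\in H_0^1$ (see \cite{Br}). Conversely, every $y\in\X(t_0,t_1)$ is the state associated with $u=y_t+E'(y)$. Expanding $\|u\|^2$ gives the identity of \cite[Lemma 2.1]{Pi1}:
\begin{equation}\label{diss}
E(y(t_0))+\int_{t_0}^{t_1}\Big(\frac12\|y-y_d\|^2+\frac12\|u\|^2-\bar J\Big)dt=E(y(t_1))+\A_{[t_0,t_1]}(y).
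\end{equation}
In the language of \cite{Wi,TZh}, the problem is dissipative with storage function $E$, and $\A$ is the dissipated quantity.

\begin{proposition}\label{prop1}
For every $y_d\in L^2$, the set $\T$ is nonempty and compact in $D$, the sublevel sets of $W$ are compact in $L^2$, and $(H_1)$ and $(H_2)$ hold. In $(H_2)$ the length may be measured in $D$.
\end{proposition}

\begin{proof}
We use the finite-dimensional reduction of Simon \cite{Si} and two classical facts.
\begin{itemize}
\item[(a)] If $j\ge0$ is real analytic near $0\in\R^m$ and $j(0)=0$, then $|\nabla j|\ge c\,j^{1-\theta}$ near $0$, for some $c>0$ and $\theta\in(0,\frac12)$ \cite{Lo}.
\item[(b)] A compact semianalytic subset of $\R^m$ has finitely many connected components. For some $C,p>0$, any two points $x,x'$ of a component are joined within it by a curve of length at most $C|x-x'|^{1/p}$ \cite[Corollary 2.7 and Theorem 6.10]{BM}.
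\end{itemize}
The function $J-\frac12\|\cdot\|_D^2$ is a continuous polynomial on $W^{1,4}(\Omega)$, and $D$ embeds compactly in this space. Moreover $J\ge\frac12\|\cdot\|_D^2$. Hence the sublevel sets of $W$ are weakly compact in $D$, and every minimizing sequence has a subsequence converging strongly in $D$. Also, $J''$ is a compact perturbation of the identity of $D$.

Let $a\in\T$. Let $D_0$ be the finite-dimensional kernel of $J''(a)\ge0$, and write $y=a+x+v$ with $x\in D_0$ and $v\in D_0^\perp$. Near $a$, the function $W$ is uniformly convex in $v$. By the implicit function theorem, its minimizer $v(x)$ and its minimum $j(x)$ are analytic in $x$.

Starting from $y$ close to $a$, we first follow the segment to $a+x+v(x)$. It has length at most $CW(y)^{1/2}$, and $W$ does not increase along it. We then follow the flow $\dot x=-\nabla j(x)$ on the graph of $v(\cdot)$. By (a), $-\frac d{dt}j^\theta\ge c\theta|\dot x|$. So the orbit has length at most $CW(y)^\theta$, stays close to $a$, and converges to a point of $\T$. Finitely many such neighborhoods cover $\T$, and they cover $\{W\le r_0\}$ when $r_0$ is small. This proves $(H_2)$.

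The set $\T$ is a finite union of sets $\{a+x+v(x)\mid |x|\le\varrho,\ j(x)=0\}$. By (b), it is a finite union of compact connected sets, on each of which $d(b,b')\le C\|b-b'\|_D^{1/p}$. The topologies of $D$ and $L^2$ coincide on $\T$, and $(H_1)$ follows.
\end{proof}

\subsection{The turnpike theorem for an arbitrary target}

As before, a family of admissible pairs is asymptotically optimal if its cost is $V_T+o(1/T)$.

\begin{theorem}\label{thm2}
Let $y_d\in L^2$ be arbitrary and let $(y^T,u^T)$ be asymptotically optimal for $(P_T)$.
\begin{enumerate}
\item[(i).] There exist $C,\theta>0$ such that, for all large $T$ and all $\eps\in(0,1]$,
$$
\Big|\Big\{t\in[0,T]\ \Big|\ \min_{a\in\T}\big(\|y^T(t)-a\|_D+\|u^T(t)-E'(a)\|\big)>\eps\Big\}\Big|\le C\eps^{-1/\theta}.
$$
\item[(ii).] There exist $\Gamma\in\R$ and $\ell\ge0$ such that $V_T=T\bar J+\Gamma+\frac{\ell^2}{2T}+o(\frac1T)$, and $(y^T)$ satisfies the conclusion of Theorem \ref{thm1}$(ii)$ in $H=L^2$.
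\item[(iii).] For $y_d$ in a dense $G_\delta$ subset of $L^2$, the set $\T$ is a singleton.
\end{enumerate}
\end{theorem}

\begin{remark}
In the optimality system the control equals the adjoint state up to sign, and the same is true for $(P_s)$. So for optimal solutions $(i)$ is also a measure-turnpike property for the adjoint state.
\end{remark}

\begin{remark}\label{remG}
If $y(0)=y_0\in H_0^1$ is prescribed, then \eqref{diss} gives $V_T=T\bar J+\mathcal V_T$ with $G(y_0,y_1)=g(y_0,y_1)+E(y_1)-E(y_0)$. Thus \eqref{defl} describes three successive selections. The static cost selects $\T$. The weighted length $\mathcal L$ and the terminal terms select the cheapest routes through $\T$. Among these, the distance covered inside $\T$ is minimized.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
The term $-E(y(0))$ in \eqref{diss} need not be bounded from below, so we absorb the interval $[0,3]$ into the terminal cost. Let $C_3(y,u)$ be the running cost on $[0,3]$. For $a,b\in H_0^1$ we set
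$$
G(a,b)=\inf\{C_3(y,u)+g(y(0),b)\mid y(3)=a\}-3\bar J-E(a)+E(b),
$$
and $G=+\infty$ otherwise. By \eqref{diss}, $V_T=T\bar J+\mathcal V_{T-3}$, and $y^T(3+\cdot)$ is asymptotically optimal for $\mathcal V_{T-3}$.

Let $\sigma(t)=(t-1)/2$. Since $E(y)\le\frac12\|E'(y)\|\|y\|$, we have
$$
E(y(3))=\int_1^3\Big(\sigma E(y)+\sigma^2\langle E'(y),u-E'(y)\rangle\Big)dt
\le\frac14\int_1^3\Big(\|u\|+\frac12\|y\|\Big)^2dt\le C_3(y,u)+\frac12\|y_d\|^2 .
$$
Thus $G$ is bounded from below. Any two points of $H_0^1$ are joined by an element of $\X(0,1)$, which gives $(H_3)$. Now $(ii)$ follows from Theorem \ref{thm1} and Proposition \ref{prop1}.

The map $E':D\to L^2$ is Lipschitz on bounded sets, and $u-E'(y)=y_t$. By Proposition \ref{prop1}, $\frac12\|y^T_t\|^2+W(y^T)\ge c\,\eps^{1/\theta}$ almost everywhere on the set in $(i)$. Since $\A_{[3,T]}(y^T)$ is bounded, $(i)$ follows.

Finally, $y_d\mapsto\max_y(\langle y_d,y\rangle-\Phi(y))$ is convex and continuous on $L^2$, and every element of $\T$ is a subgradient of it. By Mazur's theorem it is G\^ateaux differentiable on a dense $G_\delta$ set. This proves $(iii)$.
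\end{proof}

\section{A continuum of optimal steady states}\label{sec4}

\subsection{The defect of convexity}

In both constructions we choose a state $\psi\in C_c^\infty(\Omega)$ first and the target afterwards. The derivative $\Phi'(\psi)$ belongs to $C_c^\infty(\Omega)$. If $y_d=\Phi'(\psi)$, then $J(\psi+z)-J(\psi)$ equals
$$
B(\psi,z)=\Phi(\psi+z)-\Phi(\psi)-\Phi'(\psi)z .
$$
A direct computation gives
\begin{equation}\label{breg}
B(\psi,z)=\frac12\|z\|^2+\frac12\|z\|_D^2+\int_\Omega\Big(3|\nabla(\psi z)+z\nabla z|^2+6\psi z\nabla\psi\cdot\nabla z+\frac{(\psi+z)^6-\psi^6-6\psi^5z}2\Big).
\end{equation}

\begin{lemma}\label{lem1}
There exist $c_0,C_0>0$ with the following property. Let $(\partial_i)$ be the derivatives along a measurable orthonormal frame, and let $S$ be a set of indices. For all $\psi,z\in D$,
$$
B(\psi,z)\ge\frac38\|z\|_D^2+c_0\int_\Omega z^6+\sum_{i\in S}\int_\Omega\big(c_0z^2(\partial_i\psi)^2-C_0\psi^2(\partial_iz)^2\big)+6\sum_{i\notin S}\int_\Omega\psi z\,\partial_i\psi\,\partial_iz .
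$$
\end{lemma}

\begin{proof}
For $z=1$, the last fraction in \eqref{breg} is a positive polynomial of degree four in $\psi$. By homogeneity it is at least $2c_0z^6$, for some $c_0\in(0,\frac18]$. Let $i\in S$ and write a prime for $\partial_i$. The contribution of this direction to \eqref{breg} is
$$
3\big(z\psi'+(\psi+z)z'\big)^2+6\psi z\psi'z'=3\big(z\psi'+(2\psi+z)z'\big)^2-(9\psi^2+6\psi z)z'^2 .
$$
We use $3(p+q)^2\ge c_0p^2-2c_0q^2$ and $6|\psi z|\le2c_0z^2+C\psi^2$. The contribution is then at least $c_0z^2\psi'^2-6c_0z^2z'^2-C_0\psi^2z'^2$. For $i\notin S$ we drop the square. We conclude with
$6\int_\Omega z^2|\nabla z|^2=2\langle Az,z^3\rangle\le\|z\|_D^2+\int_\Omega z^6$.
\end{proof}

\subsection{Symmetry breaking and moving turnpikes}

We call a function \emph{symmetric} if it is invariant under the rotations of the $(x_1,x_2)$-plane.

\begin{theorem}\label{thm3}
Let $\Omega$ be a ball centered at the origin of $\R^2$ or $\R^3$. There exists a symmetric target $y_d\in C_c^\infty(\Omega)$ with the following properties.
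\begin{enumerate}
\item[(i).] No solution of $(P_s)$ is symmetric. Hence every solution lies on a nonconstant closed curve of solutions.
\item[(ii).] Let $a\in\T$, and let $b\neq a$ be a rotated copy of $a$. For the problem with $y(0)=a$ and $y(T)=b$ we have $\ell=d(a,b)>0$, and the optimal trajectories satisfy
$$
\lim_{\eps\to0}\ \limsup_{T\to+\infty}\ \sup_{y_*\in L^2}\ \frac1T\big|\{t\in[0,T]\mid\|y^T(t)-y_*\|\le\eps\}\big|=0 .
$$
\end{enumerate}
\end{theorem}

\begin{remark}\label{remfree}
When $g=0$, as in \cite{TZh}, rotations preserve asymptotic optimality. For this target, therefore, no steady state is a turnpike for all asymptotically optimal families.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
We write the proof for $n=3$. For $n=2$, omit the variable $x_3$ and the factor $\chi$. Let $r=(x_1^2+x_2^2)^{1/2}$. If $z\in D$ is symmetric, then $z_r/r$ is an entry of its Hessian in the cylindrical frame. Hence $\int_\Omega z_r^2/r^2\le C_1\|z\|_D^2$. The construction exploits the failure of this inequality without symmetry.

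Fix $c>0$ with $C_0C_1c^2\le\frac18$ and $c^2\le\frac2{15}$. Let $\beta,\chi\in C_c^\infty(\R;[0,1])$ be nonzero, with $\{0\}\times\operatorname{supp}\chi\subset\Omega$. For large $L$ and $\lambda$, set
$$
\psi(x)=\chi(x_3)\,\lambda Y(\lambda r),\qquad Y(r)=\frac cr\,\beta\Big(\frac{\ln r}L\Big),\qquad y_d=\Phi'(\psi).
$$
Note that $|\psi|\le c/r$.

{\bf Step 1}. We show that $\psi$ does not minimize $J$. Fix $z\in C_c^\infty(\Omega)$ equal to $x_1$ near $\{0\}\times\operatorname{supp}\chi$, and hence on $\operatorname{supp}\psi$ when $\lambda$ is large. We have $\int12x_1\psi\,\partial_1\psi=-6\int\psi^2$, and the angular mean of $x_1^2$ is $r^2/2$. So the coefficient of $t^2$ in $B(\psi,tz)$ is
$$
\frac12\|z\|^2+\frac12\|z\|_D^2+\int_\Omega\Big(\frac32r^2|\nabla\psi|^2-3\psi^2+\frac{15}4r^2\psi^4\Big).
$$
Since $\frac{15}4r^2\psi^4\le\frac12\psi^2$, the integral is at most
$$
2\pi c^2\int_\R\chi^2\ \Big(-L\int_\R\beta^2+\frac3{2L}\int_\R\beta'^2\Big)+C_L\lambda^{-2}.
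$$
We fix $L$ so large that the coefficient is negative for all large $\lambda$.

{\bf Step 2}. We show that, for large $\lambda$, the state $\psi$ minimizes $J$ among symmetric functions. We apply Lemma \ref{lem1} in the cylindrical frame, with $S$ reduced to the radial direction. For symmetric $z$ it gives
\begin{equation}\label{sym}
B(\psi,z)\ge\frac14\|z\|_D^2+c_0\int_\Omega z^2\psi_r^2-\frac32\int_\Omega z^2\,\partial_3^2(\psi^2).
\end{equation}
Suppose that, along a sequence $\lambda\to+\infty$, the quadratic form on the right is negative at some $z_\lambda$ with $\|z_\lambda\|_D=1$. We may assume that $z_\lambda\to z$ uniformly. With positive constants $c',c''$, the two integrals in \eqref{sym} are
$$
\lambda^2\Big(c'\int\chi^2z(0,0,x_3)^2dx_3+o(1)\Big)\qquad\text{and}\qquad c''\int(\chi^2)''z(0,0,x_3)^2dx_3+o(1).
$$
The first must remain bounded, so $\chi z=0$ on the axis. As $(\chi^2)''$ vanishes wherever $\chi$ does, the second tends to zero. This contradicts the negativity. Steps 1 and 2 prove $(i)$.

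{\bf Step 3}. The states $a$ and $b$ lie in the same component of $\T$, and $E(a)=E(b)$. Hence $\Gamma=0$ in Remark \ref{remG}, and $T\A_{[0,T]}(y^T)$ is bounded. The maps $s\mapsto y^T(Ts)$ are therefore equicontinuous on $[0,1]$. By Theorem \ref{thm1}, they converge uniformly along subsequences to a single curve $\gamma$ from $a$ to $b$ with $d(\gamma(s),\gamma(s'))=\ell|s-s'|$. Thus $\ell=d(a,b)$. If $\gamma(s)$ and $\gamma(s')$ lie in a ball of radius $2\eps$, then $|s-s'|$ is small with $\eps$, by the uniform continuity of $d$. This proves $(ii)$.
\end{proof}

\section{Two successive turnpikes}\label{sec5}

In this section the initial state is prescribed, the final state is free, and there is no terminal cost. Optimal solutions exist by the direct method.

\begin{theorem}\label{thm4}
Let $\Omega\subset\R^n$, $n\le3$, be any bounded domain with a smooth boundary. There exist $y_d\in C^\infty(\bar\Omega)$ and a nonempty open set $\mathcal O\subset H_0^1(\Omega)$ with the following properties.
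\begin{enumerate}
\item[(i).] The problem $(P_s)$ has exactly two solutions $a$ and $b$, and $J''$ is coercive on $D$ at both.
\item[(ii).] For every $y_0\in\mathcal O$ there is $c>0$ such that, for all large $T$, every optimal trajectory starting at $y_0$ satisfies $\|y^T(t)-a\|\le e^{-cT}$ on an interval of length $cT$, and $\|y^T(t)-b\|\le e^{-cT}$ on another interval of length $cT$.
\end{enumerate}
\end{theorem}

\begin{remark}
It follows that
$$
\liminf_{T\to+\infty}\ \inf_{y_*\in L^2}\frac1T\int_0^T\|y^T(t)-y_*\|\,dt\ge c\,\|a-b\|>0 .
$$
So the exponential, measure and integral turnpike properties around a point all fail, even if the point is allowed to depend on $y_0$ and on $T$.
\end{remark}

The proof has three parts. First, a thin boundary layer in the state subtracts a boundary term from $J$. We tune this term so that $J$ has a flat valley with two wells. Second, we arrange that optimal trajectories start at one end of the valley and leave it at the other. Third, we show that they cannot pass a well without staying there for a long time.

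\subsection{The static effect of a boundary layer}

Let $\rho(x)=\dist(x,\partial\Omega)$, and let $\pi(x)$ be the nearest boundary point when $\rho(x)$ is small. The best constant in the Hardy inequality $\int r^2Y'^2\ge\frac14\int Y^2$ on $C_c^\infty(0,1)$ is $\frac14$. So we can fix $Y\in C_c^\infty(0,1)$ with $6\int_0^1(Y^2-r^2Y'^2)\,dr=1$. Let $k\in C^\infty(\partial\Omega)$ be positive. For $\alpha\in[\frac12,2]$ and large $\lambda$, set
$$
\psi(x)=\sqrt{\alpha\lambda\,k(\pi(x))}\;Y(\lambda\rho(x)),\qquad
\mathcal K(z)=\int_{\partial\Omega}k\,(\partial_\nu z)^2,\qquad P_\alpha(z)=\Phi(z)-\frac\alpha2\mathcal K(z).
$$
Constants below do not depend on $\lambda$ or $\alpha$. Hessians are normed as bilinear forms on $D$.

\begin{lemma}\label{lem2}
For every $z\in D$:
\begin{enumerate}
\item[(i).] $|B(\psi,z)-P_\alpha(z)|\le C\lambda^{-1/4}\|z\|_D^2(1+\|z\|_{H^1})^4$;
\item[(ii).] $B(\psi,z)\ge\frac14\|z\|_D^2-C\min(1,\|z\|^2)$;
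\item[(iii).] $\|\Phi''(\psi+z)-\Phi''(\psi)\|\le C\|z\|_{H^1}$ if $\|z\|_{H^1}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega=\lambda^{1/2}(1+\lambda\rho)^{-2}$, so that $\rho\omega\le\lambda^{-1/2}$ and $\rho\omega^2\le1$. Let $Z=|\nabla z|+|z|/\rho$ and $\|z\|_*=\|z\|_{H^{7/4}}$. The Hardy inequalities give $\|Z\|\le C\|z\|_{H^1}$ and $\|Z\|_{L^4}\le C\|z\|_D$. In normal coordinates, the trace theorem gives
\begin{equation}\label{trace}
\nabla z=-(\partial_\nu z)\nabla\rho+O(\rho^{1/4}\|z\|_*),\qquad z/\rho=-\partial_\nu z+O(\rho^{1/4}\|z\|_*)
\end{equation}
in $L^2(\partial\Omega)$, for each small value of $\rho$. In particular $\|\omega Z\|\le C\|z\|_*$.

For later use, we consider any $\hat y\in D$ satisfying
\begin{equation}\label{env}
|\hat y|+\rho|\nabla\hat y|\le C\omega ,
\end{equation}
as $\psi$ does. By \eqref{breg}, $B(\hat y,z)=\Phi(z)+B_1(\hat y,z)+B_2(\hat y,z)$, where
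$$
B_1=\int_\Omega\big(3|\nabla(\hat yz)|^2+6\hat yz\nabla\hat y\cdot\nabla z\big),\qquad
B_2=\int_\Omega\Big(6z\nabla z\cdot\nabla(\hat yz)+\frac12\sum_{j=1}^4\binom6j\hat y^jz^{6-j}\Big).
$$
The first integrand in $B_2$ is bounded by $C\lambda^{-1/2}Z^3$. For the others we use
$$
\int_\Omega|\hat y|^j|z|^{6-j}\le\Big(\int_\Omega\hat y^4z^2\Big)^{\frac j4}\Big(\int_\Omega z^6\Big)^{1-\frac j4},\qquad
\int_\Omega\hat y^4z^2\le C\min\big(\|Z\|^2,\ \lambda^{-1}\|\omega Z\|^2\big).
$$
Therefore
\begin{equation}\label{B12}
|B_1(\hat y,z)|\le C\|z\|_*^2,\qquad |B_2(\hat y,z)|\le C\lambda^{-1/4}\|z\|_D^2(1+\|z\|_{H^1})^4 .
\end{equation}
For $\hat y=\psi$, the expansions \eqref{trace} yield
$$
B_1(\psi,z)=\alpha\,\mathcal K(z)\int_0^1\big(3Y^2+12rYY'+3r^2Y'^2\big)dr+O(\lambda^{-1/4}\|z\|_*^2).
$$
The last integral equals $-\frac12$, and $(i)$ follows.

Lemma \ref{lem1}, with all directions in $S$, and interpolation give
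\begin{equation}\label{coer}
B(\hat y,z)\ge\frac38\|z\|_D^2+c_0\int_\Omega z^6-C\|z\|_*^2\ge\frac14\|z\|_D^2+c_0\int_\Omega z^6-C\|z\|^2 .
\end{equation}
This implies $(ii)$.

For $(iii)$, consider the symmetric multilinear forms associated with the terms of degree at least three in $B(\psi,\cdot)$. It suffices to bound them uniformly when two arguments are measured in $D$ and the others in $H_0^1$. For the terms of $\Phi$ this follows from the Sobolev inequalities. For the first term of $B_2$ we use $\int Z_1Z_2Z_3\le\|Z_1\|_{L^4}\|Z_2\|_{L^4}\|Z_3\|$. For the remaining terms we use H\"older's inequality and the bound $\int|\psi|^j|z|^{6-j}\le C\|z\|_{H^1}^{6-j}$ obtained above.
\end{proof}

\subsection{The boundary layer near the final time}

Near the final time, an optimal trajectory lets the boundary layer relax. This changes the cost by a large amount. The next lemma says that this amount is asymptotically independent of the rest of the trajectory. Let $I=(-1,0)$, and endow $\X=\X(I)$ with the Hilbert norm
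$$
\|z\|_\X^2=\int_I\big(\|z_t\|^2+\|z\|_D^2+\|z\|^2\big)dt+\|\nabla z(0)\|^2 .
$$
Define
$$
F_\lambda(y)=\int_I\Big(\frac12\|y_t\|^2+B(\psi,y-\psi)\Big)dt+E(y(0)),\qquad
F_\infty(z)=\int_I\Big(\frac12\|z_t\|^2+P_\alpha(z)\Big)dt+E(z(0)).
$$

\begin{lemma}\label{lem3}
There exist $y_\lambda\in\X$ with $y_\lambda(-1)=\psi$, and numbers $c_\lambda$, such that
$$
F_\lambda(y_\lambda+z)-c_\lambda\ge C^{-1}\|z\|_\X^2-C\qquad\forall z\in\X .
$$
Moreover, for fixed $\alpha$, we have $F_\lambda(y_\lambda+z)-c_\lambda\to F_\infty(z)$ as $\lambda\to+\infty$, uniformly on bounded subsets of $\X$.
\end{lemma}

\begin{proof}
{\bf Step 1}. We claim that, for $0\le\tau\le1$ and $j=0,1$,
\begin{equation}\label{heat}
|\nabla^je^{-\tau A}\psi|\le C\lambda^{\frac12+j}\big(1+\lambda\rho+\lambda\sqrt\tau\big)^{-2-j}.
\end{equation}
Let $\vartheta=A^{-1}1$. The function $-\Delta(1-e^{-\lambda\vartheta})=(\lambda^2|\nabla\vartheta|^2+\lambda)e^{-\lambda\vartheta}$ is positive. By Hopf's lemma, it is at least $c\lambda^2$ where $\rho\le1/\lambda$. Comparison gives $|A^{-1}\psi|\le C\lambda^{-3/2}$.

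Set $\Theta(\tau)=e^{-\max(\tau,0)A}A^{-1}\psi$ for $\tau\in\R$. This function obeys the same bound, vanishes on $\partial\Omega$, and solves $\Theta_\tau-\Delta\Theta=\psi\mathbf 1_{\{\tau<0\}}$. For $\tau>0$ we have $e^{-\tau A}\psi=-\Theta_\tau$. If $\varrho=\rho(x)+\sqrt\tau\ge4/\lambda$, the backward parabolic cylinder of radius $\varrho/4$ at $(x,\tau)$ avoids the source. The local estimates for the heat equation, up to the boundary, give $|\nabla^j\Theta_\tau|\le C\lambda^{-3/2}\varrho^{-2-j}$.

If $\varrho\le4/\lambda$, we use the maximum principle for $f=e^{-\tau A}\psi$ and for $\Delta f$. Together with $\|\nabla f\|_{L^\infty}^2\le C\|f\|_{L^\infty}\|\Delta f\|_{L^\infty}$, it gives $|\nabla^jf|\le C\lambda^{1/2+j}$. This proves \eqref{heat}.

{\bf Step 2}. Let $\chi$ be a smooth function, equal to $1$ on $[-\frac14,0]$ and to $0$ near $-1$. For $t\in I$, set $\varphi(t)=\frac12\chi(t)e^{tA}\psi$ and $\hat y=\psi-\varphi$. By \eqref{heat}, $\hat y(t)$ satisfies \eqref{env} uniformly in $t$. Let $R_\lambda\in\X$ be the gradient of $F_\lambda$ at $\hat y$. Then
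\begin{equation}\label{taylor}
F_\lambda(\hat y+z)-F_\lambda(\hat y)-(R_\lambda,z)_\X=\int_I\Big(\frac12\|z_t\|^2+B(\hat y,z)\Big)dt+E(z(0))+\int_\Omega\Big(\frac38\psi^2z(0)^2+\frac12\psi z(0)^3\Big).
\end{equation}
By convexity, the terms at $t=0$ add up to at least $\frac12\|\nabla z(0)\|^2$. By \eqref{coer}, the right-hand side is then at least $C^{-1}\|z\|_\X^2-C$.

It also converges to $F_\infty(z)$ uniformly on bounded sets. Indeed, $\|\psi z(0)\|\le C\lambda^{-1/2}\|z\|_\X$, and $B_2$ is controlled by \eqref{B12}. For $t\le-\tau_0<0$, we have $\varphi(t)\to0$ in $C^1(\bar\Omega)$ uniformly, so that $B_1(\hat y,z)=B_1(\psi,z)+o(1)\|z\|_*^2$. On $(-\tau_0,0)$, the integral of $\|z\|_*^2\le C\|z\|_{H^1}^{1/2}\|z\|_D^{3/2}$ is at most $C\tau_0^{1/4}\|z\|_\X^2$.

{\bf Step 3}. We estimate $R_\lambda$. We have
$$
(R_\lambda,z)_\X=\int_I\big(\langle\hat y_t,z_t\rangle+(\Phi'(\hat y)-\Phi'(\psi))z\big)dt+\langle E'(\psi/2),z(0)\rangle .
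$$
Since $\varphi_t(0)=\frac12A\psi$, the terms that are linear in $\psi$ add up to $\int_I\langle\varphi_{tt}-A^2\varphi-\varphi,z\rangle dt$. Here $\varphi_{tt}-A^2\varphi=(\frac12\chi''+\chi'A)e^{tA}\psi$, and $\psi\rightharpoonup0$ in $L^2$. So this part is $o(1)\|z\|_\X$.

The other terms come from $3y^2|\nabla y|^2+\frac12y^6$ and from $\frac14y^4$. By \eqref{env} and $|\varphi|\le\rho\|\nabla\varphi\|_{L^\infty}$, they are bounded by
\begin{equation}\label{res}
C\int_I\|\nabla\varphi(t)\|_{L^\infty}\int_\Omega\omega^2Z(t)\,dx\,dt+C\lambda^{-1/2}\int_\Omega\omega^2Z(0)\,dx .
\end{equation}
By \eqref{heat}, $\int_I\|\nabla\varphi\|_{L^\infty}dt\le C\lambda^{-1/2}$. Moreover $\|\omega^2\|\le C\lambda^{1/2}$ and $\|\omega^2\|_{L^1}\le C$. Hence \eqref{res} is at most $C\|z\|_\X$, and it tends to zero for every fixed smooth $z$. If $z$ vanishes on $[-\frac14,0]$, it is at most $C\lambda^{-1}\|z\|_\X$.

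Consequently $R_\lambda$ is bounded and tends to zero weakly in $\X$, hence strongly in $L^2(I;L^2)$. Furthermore,
$$
\|(1-\chi)R_\lambda\|_\X^2=(R_\lambda,(1-\chi)^2R_\lambda)_\X+\int_I\chi'^2\|R_\lambda\|^2dt\longrightarrow0 .
$$

{\bf Step 4}. Set $y_\lambda=\hat y-\chi R_\lambda$ and $c_\lambda=F_\lambda(\hat y)-\frac12\|R_\lambda\|_\X^2$. The lower bound follows from Step 2 and the boundedness of $R_\lambda$. The space $\X$ embeds compactly in $L^2(I;H^{7/4})$, in $L^6(I;H^1)$ and in $C(\bar I;L^4)$. Hence $F_\infty-\frac12\|\cdot\|_\X^2$ is weakly sequentially continuous. A translation by $\chi R_\lambda$ therefore changes it by $o(1)$, uniformly on bounded sets. It remains to apply \eqref{taylor} to $z-\chi R_\lambda$ and to note that
$$
\tfrac12\|z-\chi R_\lambda\|_\X^2+(R_\lambda,z-\chi R_\lambda)_\X=\tfrac12\|z\|_\X^2-\tfrac12\|R_\lambda\|_\X^2+o(1).
$$
This proves the convergence.
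\end{proof}

\subsection{Construction of the target and analysis of the optimal trajectories}

\begin{proof}[\textbf{Proof of Theorem \ref{thm4}}]
{\bf Step 1}. \emph{A flat direction.} We choose $k$ so that the form
$$
Q(z)=\|z\|^2+\|z\|_D^2-\mathcal K(z)
$$
is nonnegative on $D$ and has a one-dimensional kernel. Note that $\mathcal K$ is compact relative to $\|z\|^2+\|z\|_D^2$. For $k=1$, its top eigenspace is finite-dimensional and, by elliptic regularity, consists of smooth functions. Choose a boundary point at which their normal derivatives do not all vanish. Let $k_1\ge0$ be smooth, of integral one, and concentrated near this point. On the eigenspace, $\int k_1(\partial_\nu z)^2$ is close to a form of rank one, so its top eigenvalue is simple. By first-order perturbation theory, the top eigenvalue for the weight $1+\tau k_1$ is simple when $\tau>0$ is small. A multiple of this weight is the desired $k$.

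Let $e\in C^\infty(\bar\Omega)$, with $\|e\|=1$, span the kernel of $Q$. For some $c_1>0$,
\begin{equation}\label{gap}
Q(v)\ge c_1\|v\|_D^2\qquad\text{whenever }v\in D,\ \langle v,e\rangle=0 .
\end{equation}
Let $\Lambda$ be the nonnegative self-adjoint operator on $L^2$ with domain $D$ such that $\|\Lambda z\|^2=Q(z)$. By interpolation, the domain of $\Lambda^{1/2}$ is $H_0^1$.

{\bf Step 2}. \emph{The linear problem at the final time.} Given $z_1\in C_c^\infty(\Omega)$, consider
$$
m_0=\min_w\ \frac12\int_{-\infty}^0\big(\|w_t\|^2+Q(w)\big)dt+\frac12\|\nabla(z_1+w(0))\|^2 .
$$
Expanding in eigenfunctions of $\Lambda$, we see that the unique minimizer is $\bar w(t)=\exp(t\Lambda)\bar w_0$, where $\bar w_0\in H_0^1$ solves $(\Lambda+A)\bar w_0=-Az_1$. Let $\zeta\in H_0^1$ solve $(\Lambda+A)\zeta=e$. Then $\langle\bar w(t),e\rangle=-\langle Az_1,\zeta\rangle$ for all $t\le0$.

We claim that $A\zeta\notin D$. Otherwise $\Lambda\zeta=e-A\zeta$ lies in $D$, and $\Lambda^2\zeta=-\Lambda A\zeta$. Testing against $C_c^\infty(\Omega)$ gives $\Lambda^2\zeta=\zeta+A^2\zeta$. Pairing with $A\zeta$, we obtain
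$$
\|\nabla\zeta\|^2+\|\nabla A\zeta\|^2=-\langle\Lambda A\zeta,A\zeta\rangle\le0 .
$$
Hence $\zeta=0$, which is impossible.

Let $\Phi_4(z)=3\int_\Omega z^2|\nabla z|^2$. The function $\Phi_4'(e)=-3e\Delta(e^2)$ belongs to $D$, so $A\zeta$ is not a multiple of it. We can therefore fix $z_1\in C_c^\infty(\Omega)$ such that
\begin{equation}\label{z1}
\Phi_4'(e)z_1=0,\qquad\langle\bar w(t),e\rangle=1\quad\forall t\le0 .
\end{equation}
Then $\bar w(t)\to e$ in $D$ exponentially fast as $t\to-\infty$.

{\bf Step 3}. \emph{Two wells.} By \eqref{z1}, the quartic polynomial $\xi\mapsto\Phi_4(z_1+\xi e)$ has no cubic term. Its leading coefficient $\Phi_4(e)$ is positive, and so is $\mathcal K(e)$. Choose $\sigma,\beta_0\in\R$ with
$$
\Phi_4(z_1+\xi e)-\frac\sigma2\mathcal K(e)\xi^2-\beta_0\xi=\Phi_4(e)\Big(\xi^2-\frac14\Big)^2+\text{const}.
$$
For small $\eps>0$ and $|\beta-\beta_0|\le\eps$, set
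$$
\alpha=1+\sigma\eps^2,\qquad\phi=\eps(z_1+\Delta^2z_1)+\eps^3\beta e,\qquad y_d=\Phi'(\psi)+\phi .
$$
Then $J(\psi+z)-J(\psi)=B(\psi,z)-\langle\phi,z\rangle=:J_\lambda(z)$. We also set $J_\infty=P_\alpha-\langle\phi,\cdot\rangle$. We have $P_1(z)\ge\frac12Q(z)+\frac12\int z^6$, so $P_1(z)\to0$ forces $z\to0$ in $D$. By Lemma \ref{lem2}$(i)$ and $(ii)$, as $\eps\to0$ and $\lambda\to+\infty$,
\begin{equation}\label{small}
J_\lambda(z)\le o(1)\quad\Longrightarrow\quad\|z\|_D=o(1).
\end{equation}
So the minimizers can be sought in a small fixed neighborhood of $0$. There we write $z=\eps(z_1+\xi e)+v$, with $\langle v,e\rangle=0$ and $|\eps\xi|$ small. By \eqref{gap}, $J_\lambda$ and $J_\infty$ are uniformly convex in $v$, and their minimizers in $v$ depend smoothly on $\xi$. We have
$$
J_\infty(z)=-\frac{\eps^2}2Q(z_1)+\frac12Q(v)+\Phi_4(z)+\frac12\int_\Omega z^6-\frac{\sigma\eps^2}2\mathcal K(z)-\eps^3\beta\langle e,z\rangle .
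$$
Its minimizer in $v$ is $O(\eps^3(1+|\xi|)^3)$. Up to a constant, the minimum is
$$
\eps^4\Big[\Phi_4(e)\Big(\xi^2-\frac14\Big)^2-(\beta-\beta_0)\xi+O\big(\eps^2(1+|\xi|)^6\big)\Big].
$$
The remainder is $O(\eps^2)$ in $C^2$ on bounded intervals. For large $|\xi|$ it is dominated by the quartic term, since $|\eps\xi|$ is small. Thus the only candidates for a global minimum are two nondegenerate local minima near $\xi=\pm\frac12$. For $\beta=\beta_0\pm\eps$, the one near $\pm\frac12$ is strictly lower.

The functions $J_\lambda$ are polynomials of degree six. By Lemma \ref{lem2}$(i)$, they converge to $J_\infty$ with all derivatives, uniformly on bounded sets. So these properties persist for large $\lambda$. We fix such a $\lambda=\lambda(\eps)\ge\eps^{-8}$, large enough also for the error in Lemma \ref{lem3} to be at most $\eps^3$ on the ball of radius $1/\eps$. We then choose $\beta$, by the intermediate value theorem, so that the two minima are equal. This proves $(i)$, with
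$$
a=\psi+\eps(z_1+w_-),\qquad b=\psi+\eps(z_1+w_+),\qquad w_\pm\to\pm e/2\ \text{ in $D$ as }\eps\to0 .
$$

Set $U(w)=\eps^{-2}W(\psi+z)$, where $z=\eps(z_1+w)$. This function is nonnegative and vanishes at $w_\pm$. Since $\min J_\lambda\le0$, Lemma \ref{lem2} gives
\begin{equation}\label{U}
\|w\|_D^2\le C\big(U(w)+1+\|w\|^2\big),\qquad\|U''(w)-Q\|\le C\big(\eps^2+\|z\|_{H^1}\big)\quad\text{if }\|z\|_{H^1}\le1 .
\end{equation}
In particular, as $\eps\to0$ and uniformly for $w$ bounded in $H^1$,
\begin{equation}\label{U2}
\big|U(w)-\tfrac12Q(w)\big|\le o(1)\,(1+\|w\|_D^2).
\end{equation}
We define $\mathcal O=\{\psi+\eps(z_1+w)\mid w\in H_0^1,\ \|w+e\|_{H^1}<\eps\}$.

{\bf Step 4}. \emph{Optimal trajectories cross the valley.} In Steps 4 and 5, constants do not depend on $\eps$, $T$ or $y_0\in\mathcal O$. We write trajectories as $y(t)=y_\lambda(t-T)+z(t)$ with $z=\eps(z_1+w)$, where $y_\lambda$ is extended by $\psi$ on $(-\infty,-1]$. By \eqref{diss}, the cost is a constant plus $\eps^2$ times
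\begin{equation}\label{scaled}
\int_0^{T-1}\Big(\frac12\|w_t\|^2+U(w)\Big)dt+G_\eps\big(w(T+\cdot)\big).
\end{equation}
Here $G_\eps$ is defined on $\X$ by
$$
\eps^2G_\eps(w)=F_\lambda(y_\lambda+z)-c_\lambda-\int_I\langle\phi,z\rangle\,dt+\frac{\eps^2}2Q(z_1).
$$
By the choice of $\lambda$, as $\eps\to0$ and uniformly on bounded sets,
\begin{equation}\label{G0}
G_\eps(w)\to\frac12\int_I\big(\|w_t\|^2+Q(w)\big)dt+\frac12\|\nabla(z_1+w(0))\|^2 .
\end{equation}

The sublevel sets of $G_\eps$ are bounded in $\X$, uniformly in $\eps$. Indeed, if $G_\eps(w)\le C$, the lower bound in Lemma \ref{lem3} gives $\|z\|_\X\le C$. The choice of $\lambda$ then gives $F_\infty(z)\le C\eps^2+C\eps\|z\|_\X$. By \eqref{gap}, $F_\infty(z)\ge c\|z\|_\X^2$ when $\alpha$ is close to $1$. Hence $\|z\|_\X\le C\eps$.

Given $R\ge1$, consider the following competitor.
\begin{itemize}
\item It goes from $w(0)$ to $-e$ along $-e+(1-t)\exp(-tA)(w(0)+e)$, $0\le t\le1$.
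\item It follows the segment to $w_+$ in time $R$, and waits there.
\item It follows the segment to $\bar w(-R)$ in time $R$, and then follows $\bar w(\cdot-T)$.
\end{itemize}
We let $\eps\to0$ and $T\to+\infty$, and then $R\to+\infty$. By \eqref{U2} and \eqref{G0}, the upper limit of the minimum of \eqref{scaled} is at most $m_0$.

Now let $w$ be optimal. The integral in \eqref{scaled} is bounded, and so is the norm of $w$ in $\X(T-1,T)$. By \eqref{U}, $w$ is bounded in $\X(T-R,T)$ for every $R$. Consider any sequence with $\eps\to0$ and $T\to+\infty$. By \eqref{U2}, \eqref{G0} and lower semicontinuity, every local weak limit of $w(T+\cdot)$ has cost at most $m_0$ in the problem of Step 2. It therefore equals $\bar w$. The final part of the trajectory thus accounts for the whole limit cost, and $\int_0^R\|w_t\|^2dt\to0$. With \eqref{z1} we conclude that, for every $R$,
\begin{equation}\label{ends}
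\sup_{0\le t\le R}\Big(|\langle w(t),e\rangle+1|+|\langle w(T-t),e\rangle-1|\Big)\to0\qquad\text{as }\eps\to0,\ T\to+\infty .
\end{equation}

The action of $y$ on $[0,T-1]$ is $O(\eps^2)$. Every unit subinterval therefore contains a time at which \eqref{small} applies. Hence $\|z\|=o(1)$ on the whole subinterval, and by \eqref{U} the norm of $z$ in the corresponding space $\X$ is $o(1)$. Thus
\begin{equation}\label{unif}
\sup_{0\le t\le T-1}\|z(t)\|_{H^1}\to0 .
\end{equation}

{\bf Step 5}. \emph{Passing a well takes a long time.} Let $w_*$ be $w_-$ or $w_+$. On $[0,T-1]$, write $w-w_*=\xi e+v$ with $\langle v,e\rangle=0$. Let $\delta>0$ be small and $R_0\ge1$ large, both to be fixed below. We take $\eps$ small and $T$ large accordingly. By \eqref{U} and \eqref{unif}, the Euler--Lagrange equation $w_{tt}=U'(w)$ and Taylor's formula at $w_*$ give
\begin{equation}\label{EL}
w_{tt}=\Lambda^2v+f\ \text{ in }D^*,\qquad\|f\|_{D^*}\le\delta(|\xi|+\|v\|_D),\qquad U(w)\le C\|v\|_D^2+\delta\xi^2 .
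\end{equation}
Optimality under reparametrizations of time shows that $\frac12\|y_t\|^2-W(y)$ is almost everywhere constant on $[0,T]$. We denote the positive part of this constant by $\eps^2h$. Then $\frac12\xi'^2\le U(w)+h$.

By \eqref{ends}, $\xi\le-\frac14$ on $[0,R_0+1]$ and $\xi\ge\frac14$ on $[T-2-R_0,T-1]$. So $\xi(t_*)=0$ for some $t_*$ in $I_T=[1,T-2]$, at a distance $R\ge R_0$ from the nearest endpoint of $I_T$. Fix $\mu>0$ with $\mu^2\|\cdot\|^2\le\frac{c_1}4\|\cdot\|_D^2$, and set
$$
p(t)=\exp(-\mu|t-t_*|),\qquad X_1^2=\int_{I_T}p^2\xi^2\,dt,\qquad X_2^2=\int_{I_T}\big(\|(pv)_t\|^2+p^2\|v\|_D^2\big)dt .
$$
Let $\tilde p$ be equal to $p$ on $I_T$, affine on the two adjacent unit intervals, and zero at $0$ and $T-1$. Testing \eqref{EL} with $\tilde p^2v$ gives
$$
\int_0^{T-1}\big(\|(\tilde pv)_t\|^2+\tilde p^2Q(v)\big)dt\le\int_0^{T-1}\big(\tilde p'^2\|v\|^2+\delta\tilde p^2(|\xi|+\|v\|_D)\|v\|_D\big)dt .
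$$
On the two unit intervals, $\|w-w_*\|\le C$ and $\tilde p+|\tilde p'|\le2e^{-\mu R}$. Using \eqref{gap} and the choice of $\mu$, we get
\begin{equation}\label{X2}
X_2\le C\big(\sqrt\delta\,X_1+e^{-\mu R}\big).
\end{equation}

Testing \eqref{EL} with the function $e$ gives $|\xi''|\le C\delta(|\xi|+\|v\|_D)$. We write $\xi(t)=\xi'(t_*)(t-t_*)+\int_{t_*}^t(t-s)\xi''(s)\,ds$. For $s$ between $t_*$ and $t$, we have $p(t)=p(s)\exp(-\mu|t-s|)$. Young's convolution inequality then gives, for $t\in I_T$,
\begin{equation}\label{X1}
X_1\le C|\xi'(t_*)|+C\delta(X_1+X_2),\qquad|\xi(t)|\le|\xi'(t_*)|\,|t-t_*|+\frac{C\delta(X_1+X_2)}{p(t)} .
\end{equation}
Finally, we integrate $\frac12\xi'^2\le U(w)+h$ over $[t_*,t_*+1]$ and use the bound on $\xi''$. This yields
\begin{equation}\label{xi}
|\xi'(t_*)|\le C\big(\sqrt h+X_2+\sqrt\delta\,X_1\big).
\end{equation}
For small $\delta$, the estimates \eqref{X2}, \eqref{X1} and \eqref{xi} combine into
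$$
X_1+X_2+|\xi'(t_*)|\le C\big(\sqrt h+e^{-\mu R}\big).
$$
At the endpoint of $I_T$ nearest to $t_*$, the second inequality in \eqref{X1} now gives
$$
\frac14\le C\big(Re^{-\mu R}+\delta\big)\big(1+e^{\mu R}\sqrt h\big).
$$
We fix $\delta$ and $R_0$ so that $C(Re^{-\mu R}+\delta)\le\frac18$ for all $R\ge R_0$. We then fix $\eps$, and with it $y_d$ and $\mathcal O$. Since $\sup_{I_T}\|pv\|\le CX_2$, we obtain, for all large $T$,
\begin{equation}\label{stay}
e^{-\mu R}\le\sqrt h,\qquad\|w(t)-w_*\|\le C\sqrt h\,e^{\mu|t-t_*|}\quad\forall t\in I_T .
\end{equation}

{\bf Step 6}. \emph{The constant $h$ is exponentially small.} Constants may now depend on $\eps$ and $y_0$. We use Step 2 of the proof of Theorem \ref{thm1}, with $G$ as in Remark \ref{remG} and with a small fixed $r$. For large $T$, the two intervals $I_i(r)$ are disjoint and cover $[0,T]$ up to a set of bounded measure. One of them, say $[t_0,t_1]$, has length at least $T/3$. For $t,t'\in[t_0,t_1]$ with $t'-t\ge2$, we have
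$$
\A_{[t,t']}(y)\le C\big(W(y(t))+W(y(t'))\big).
$$
If one of the two values of $W$ exceeds $r$, this holds because the total action is bounded. Otherwise both states are close to the same well. We then compare $y$ with the trajectory that follows the segment to the well in unit time, waits, and follows the segment to $y(t')$ in unit time. The bound follows from the nondegeneracy of the well.

Hence $\mathcal R(\tau)=\A_{[t_0+\tau,t_1-\tau]}(y)$ satisfies $\mathcal R\le-C\mathcal R'$ as long as $t_1-t_0-2\tau\ge2$. The action on the central interval of length $2$ is therefore exponentially small in $T$. It is also at least $2\eps^2h$. So $h\le e^{-4c'T}$ for some $c'>0$ and all large $T$.

By \eqref{stay}, $R\ge2c'T/\mu$, and $\|w(t)-w_*\|\le Ce^{-c'T}$ whenever $|t-t_*|\le c'T/\mu$. This holds for $w_*=w_-$ and for $w_*=w_+$, which proves $(ii)$.
\end{proof}

\section{Conclusions and further comments}\label{sec6}

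For the cubic heat equation in dimension at most three, with a control acting everywhere, we have obtained the following picture:
\begin{quote}
the measure-turnpike property holds around the set of optimal steady states for every target, and around a single steady state for generic targets, but on every domain there is a smooth target for which it fails around every point.
\end{quote}
We finish with some questions that the proofs leave open.

\paragraph{Sharing of the horizon.}
When $\ell>0$, the time spent on each geodesic is proportional to its length. When $\ell=0$, Theorem \ref{thm1} does not determine the numbers $s_j$. In Theorem \ref{thm4} we only prove that both fractions are bounded away from zero. For nondegenerate wells, we expect them to be governed by the smallest eigenvalues of the Hessians. This matters for shooting methods initialized at the middle of the horizon, as in \cite{TZu}, because an optimal trajectory may be moving between two turnpikes at that time.

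\paragraph{Free terminal states.}
When both terminal states are free, Theorem \ref{thm2} and Remark \ref{remfree} apply. We do not know whether a single optimal trajectory can then use two turnpikes. We also do not know whether $\ell$ can be positive when the final state is free and there is no terminal cost.

\paragraph{Other equations.}
Theorem \ref{thm2} rests on the gradient structure, on analyticity, and on the Fredholm property of the Hessian. The same argument should apply to other fully actuated gradient systems. When the control acts only on a subdomain, the cost no longer splits as in \eqref{diss} with a nonnegative $W$, and our results do not cover that case.

\paragraph{Possible turnpike sets.}
By the proof of Proposition \ref{prop1}, $\T$ is locally a finite-dimensional real analytic set. We have produced a pair of points and a union of closed curves. It would be interesting to know which other sets occur, and whether the exponent $\theta$ can be chosen independently of the target.

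\end{document}
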